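# Nash Q-Learning in Arbitrary Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Wellman proved that their multiagent Q-learning algorithm converges when the stage games met during learning have globally optimal equilibria or saddle points. We remove this assumption without changing the algorithm. In every finite discounted stochastic game, with any number of players and any rule for selecting stage equilibria, the Q-tables converge almost surely to the set of Q-functions of subgame-perfect equilibria with a public random signal. When outdated tables and vanishing solver errors are allowed, this set is exactly the set of possible limit points. For such runs we obtain a necessary and sufficient condition for guaranteed convergence to stationary Nash Q-values. A two-player example shows that no selection rule can avoid either the nonstationarity or the signal. We also extract an $\varepsilon$-Nash equilibrium from the run after $\tilde O((1-\beta)^{-4}\varepsilon^{-2})$ updates of each table entry, where $\beta$ is the discount factor. This order is known to be tight for Q-learning with one agent.

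## 1 Introduction

A learning agent judges an action by its immediate reward and by the value of the state that follows. When several agents share the environment, that value depends on what all of them will do. Hu and Wellman [9] proposed to evaluate a state by a Nash equilibrium of the game formed by the current Q-values at that state. Their algorithm, now called Nash Q-learning, can be run in any stochastic game.

Its convergence theorem covers far fewer games. Theorem 3 of [9] uses the two usual assumptions on visits and learning rates, together with a third: every stage game that arises during learning must have an equilibrium that is globally optimal or is a saddle point. Bowling [4] showed that the contraction argument fails when the two kinds are mixed, and the corrected theorem [10, Theorem 17] requires one kind throughout. The assumption concerns the random path of the algorithm, and it is hard to guarantee outside team games and zero-sum games. Hu and Wellman asked how far it can be relaxed.

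Later work has mostly kept the assumption or changed the algorithm. Zehfroosh and Tanner [22] keep it in their finite-sample analysis of a variant. Littman [15] replaces the Nash value by a maximum or a minimax value. Prasad et al. [18] use an actor-critic method. Chen et al. [6] prove local convergence for a method based on beliefs, and note in 2026 that little is known about Nash Q-learning without the third assumption. For finite horizons, other algorithms learn Nash equilibria from an estimated model [16], or correlated equilibria without one [11].

The closest work concerns value iteration with a known model. Kearns et al. [13] show that it solves finite-horizon games under any selection rule, but need not converge with an infinite horizon. Zinkevich et al. [23] show that it can miss the stationary equilibrium. They propose reading its output as a nonstationary "cyclic" equilibrium, and justify this by a proof for one class of games and by experiments for others.

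We show that Nash Q-learning learns equilibrium values in every game, using only the two usual assumptions (Theorem 1). The reason is that the convex hull of the limit points of the learned values is *self-generating* in the sense of Abreu, Pearce and Stacchetti [1]. Planning algorithms have computed such sets explicitly [17]. Here a single sequence of noisy updates traces one out. We also prove a converse (Theorem 2), which leads to an exact replacement for the third assumption (Corollary 1). The corrected theorem of Hu and Wellman is a special case.

The equilibria may depend on history and use a public signal. An example shows that both features are forced by the algorithm (Theorem 3). Finally, we construct equilibrium strategies from the run and bound the number of updates needed (Theorem 4). To our knowledge, these are the first guarantees for the original algorithm that hold in all discounted stochastic games.

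## 2 Q-Learning with a Single Agent

After taking action $a$ in state $s$ and reaching $s'$, a single Q-learning agent sets

$$Q_{t+1}(s,a)=(1-\alpha_t)Q_t(s,a)+\alpha_t\big[r(s,a)+\beta\max_b Q_t(s',b)\big].$$

The tables converge to the optimal Q-function [21], even when the maximum is read from an outdated table [20]. Li et al. [14] show that $\tilde O((1-\beta)^{-4}\varepsilon^{-2})$ updates per entry give accuracy $\varepsilon$, and that this order is tight for synchronous Q-learning with constant or rescaled linear learning rates.

The standard convergence proof [19, 20] has two parts: averaging removes the noise, and the expected update is a contraction. Only the first part carries over to general-sum games, and it is the only part our main theorem uses.

## 3 Stochastic Games with a Public Signal

### 3.1 Games and equilibria

**Definition 1** *An $n$-player stochastic game has a finite state set $S$, finite nonempty action sets $A^k(s)$, and a discount factor $\beta\in[0,1)$. Let $X$ be the set of pairs $x=(s,a)$ of a state and a joint action. Each pair has a reward vector $r(x)\in\mathbb R^n$ and a distribution $p(\cdot|x)$ of the next state.*

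We write $p_xV=\sum_{s'}p(s'|x)V(s')$. Distances are measured in the maximum norm.

At the start of each period the players observe a *public signal*, an independent uniform draw from $[0,1]$ that affects neither rewards nor transitions. A history is any sequence of states, signals and joint actions that ends with the current state and signal. A strategy maps histories measurably to mixed actions. Given the history, the players randomize independently, and they receive no private recommendations.

For a strategy profile $\sigma$, let $v(s,\sigma)\in\mathbb R^n$ be the expected discounted sum of rewards from initial state $s$. Let $Q^\sigma(s,a)$ be the same expectation when $a$ is imposed in the first period.

The profile is an *$\varepsilon$-Nash equilibrium* if no player gains more than $\varepsilon$ by changing strategy, from any initial state. It is *subgame perfect* if no player can gain after any history. It is *stationary* if it depends only on the current state. Stationary Nash equilibria exist [7] and are subgame perfect.

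### 3.2 Stage games and refinements

A *stage game* $G$ at $s$ assigns a payoff vector $G(a)$ to each joint action. We write $G(\mu)$ for its expectation under a profile $\mu$ of mixed actions.

A profile $\sigma$ and a history $h$ determine a stage game $G^\sigma_h$. Its entry $G^\sigma_h(a)$ is the expected payoff from $h$ onward when $a$ is played now and $\sigma$ afterward. By the one-stage deviation principle [8], $\sigma$ is subgame perfect if and only if $\sigma(h)$ is a Nash equilibrium of $G^\sigma_h$ for every $h$.

**Definition 2** *A refinement $\mathcal E$ gives, for each state $s$, a closed set $\mathcal E_s$ of pairs $(G,\mu)$ in which $\mu$ is a Nash equilibrium of $G$. A profile $\sigma$ is an $\mathcal E$-equilibrium if $(G^\sigma_h,\sigma(h))\in\mathcal E_s$ for every $s$ and every history $h$ with current state $s$.*

The largest refinement, $\mathrm{NE}$, admits all Nash equilibria. Its equilibria are the subgame-perfect ones. Two smaller refinements appear in [9, 10]. An equilibrium is *globally optimal* if it gives every player her largest payoff in $G$. It is a *saddle point* if no player's payoff falls when she keeps her mixed action and the others change theirs.

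## 4 Nash Q-Learning

### 4.1 Equilibrium Q-Functions

A *table* is a map $Q:X\to\mathbb R^n$. It defines a stage game $Q(s)$ at each state, with mixed payoffs $Q(s,\mu)$. For a family $W=(W(s))_{s\in S}$ of subsets of $\mathbb R^n$, let

$$D(W)=\Big\{Q:\ Q(x)\in r(x)+\beta\sum_{s'}p(s'|x)W(s')\ \text{ for all }x\in X\Big\}.$$

Let $W_{\mathcal E}(s)$ be the set of payoffs $v(s,\sigma)$ of $\mathcal E$-equilibria, and define

$$\mathcal Q_{\mathcal E}=D(W_{\mathcal E}).$$

Each entry of a table in $\mathcal Q_{\mathcal E}$ is an immediate reward followed by equilibrium play. The set depends on the game and the refinement, and not on any learning process.

### 4.2 The Algorithm

Start from any table $Q_0$. At time $t$ the learner chooses a pair $x_t$ and a rate $\alpha_t\in[0,1]$. For each state $s$ it also specifies a time $\tau_t(s)\le t$ and a profile of mixed actions $\pi_t(s)$, which define

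$$V_t(s)=Q_{\tau_t(s)}(s,\pi_t(s)).$$

These choices may be random and may depend on the whole past. Let $\mathcal F_t$ be generated by them and the past. A state $s'_t$ is then drawn from $p(\cdot|x_t)$, conditionally on $\mathcal F_t$, and

$$Q_{t+1}(x)=(1-\alpha_t(x))\,Q_t(x)+\alpha_t(x)\,U_t,\qquad U_t=r(x_t)+\beta V_t(s'_t).\tag{1}$$

Here $\alpha_t(x)=\alpha_t$ if $x=x_t$, and $\alpha_t(x)=0$ otherwise. Only $\pi_t(s'_t)$ has to be computed. The next pair need not start at $s'_t$, so both a single trajectory and episodes with restarts are covered.

**Definition 3** *A run is* exact *if $\tau_t(s)=t$ and $\pi_t(s)$ is a Nash equilibrium of $Q_t(s)$ for all $t$ and $s$. A run* follows $\mathcal E$ *if, for every $s$,*

$$\tau_t(s)\to\infty\quad\text{and}\quad \operatorname{dist}\big((Q_{\tau_t(s)}(s),\pi_t(s)),\ \mathcal E_s\big)\to0 .$$

The exact runs are those of Hu and Wellman's algorithm, with an arbitrary selection rule. Every exact run follows $\mathrm{NE}$. The wider notion allows outdated tables, as in [20], and solver errors that vanish in the limit.

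### 4.3 Convergence in Every Game

We keep the first two assumptions of [9]. Both are to hold almost surely.

**Assumption 1** *Each pair in $X$ is updated infinitely often.*

**Assumption 2** *For each $x$, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$.*

Define weights

$$\lambda_{t,x}(-1)=\prod_{0\le j<t}(1-\alpha_j(x)),\qquad \lambda_{t,x}(u)=\alpha_u(x)\prod_{u<j<t}(1-\alpha_j(x))\quad(0\le u<t).$$

They sum to one. With $\bar U_u=\mathbb E[U_u|\mathcal F_u]$, unrolling (1) gives

$$Q_t(x)=\lambda_{t,x}(-1)Q_0(x)+\sum_{u=0}^{t-1}\lambda_{t,x}(u)\bar U_u+\xi_t(x),\qquad \xi_t(x)=\sum_{u=0}^{t-1}\lambda_{t,x}(u)(U_u-\bar U_u).\tag{2}$$

By induction, $\|Q_t\|\le\max\{\|Q_0\|,\|r\|/(1-\beta)\}$. Our first lemma is the usual averaging argument, stated for convex sets.

**Lemma 1** *Under Assumptions 1–2, the following hold on a single event of probability one, for every $x$.*

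1. *$\lambda_{t,x}(u)\to0$ for each fixed $u\ge-1$, and $\xi_t(x)\to0$.*
2. *If $C$ is any compact convex set and $\operatorname{dist}(\bar U_t,C)\to0$ along the times with $x_t=x$, then $\operatorname{dist}(Q_t(x),C)\to0$.*

**Proof.** Each fixed weight vanishes because $\sum_t\alpha_t(x)=\infty$. The martingale with increments $\alpha_u(x)(U_u-\bar U_u)$ has summable conditional variances, so it converges almost surely. Its tails $R_t=\sum_{u\ge t}\alpha_u(x)(U_u-\bar U_u)$ therefore tend to zero, and

$$\xi_{t+1}(x)+R_{t+1}=(1-\alpha_t(x))(\xi_t(x)+R_t)+\alpha_t(x)R_t .$$

Hence $\xi_t(x)+R_t=\lambda_{t,x}(-1)R_0+\sum_{u=0}^{t-1}\lambda_{t,x}(u)R_u\to0$, which proves part 1. Part 2 follows from (2) and part 1, because the distance to $C$ is a convex function. □

The proof uses only that $\alpha_t(x)$ is $\mathcal F_t$-measurable and that $U_t$ is bounded and $\mathcal F_{t+1}$-measurable.

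The second lemma is the self-generation principle of [1], adapted to refinements. Fix $\mathcal E$ and put

$$B(W)(s)=\operatorname{conv}\{Q(s,\mu):\ Q\in D(W),\ (Q(s),\mu)\in\mathcal E_s\}.$$

The operator $B$ is monotone. Since $\mathcal E_s$ is closed, it takes compact families to compact convex families.

**Lemma 2**

1. *If the sets $W(s)$ are nonempty and compact and $W\subseteq B(W)$, then $W\subseteq W_{\mathcal E}$.*
2. *If an $\mathcal E$-equilibrium exists, then the sets $W_{\mathcal E}(s)$ are compact and convex, and $W_{\mathcal E}=B(W_{\mathcal E})$.*

**Proof.** For each $s$ and $w\in W(s)$, fix a finite convex combination $w=\sum_i\theta_i\tilde Q_i(s,\mu_i)$ with $\tilde Q_i\in D(W)$ and $(\tilde Q_i(s),\mu_i)\in\mathcal E_s$. Also fix vectors $w_{i,a}(s')\in W(s')$, for all $s'$, with

$$\tilde Q_i(s,a)=r(s,a)+\beta p_{(s,a)}w_{i,a}.$$

Define a profile that carries a promised payoff, starting with any promise in $W(s)$ at each initial state $s$. With promise $w$, the signal selects $i$ with probability $\theta_i$, and the players use $\mu_i$. After joint action $a$ and next state $s'$, the promise becomes $w_{i,a}(s')$. Finitely many promises can occur in each period, so the profile is measurable.

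The supremum of the distance between a promise and the actual continuation payoff is finite, and it is at most $\beta$ times itself. It is therefore zero. So the stage game at a history where $i$ was selected is $\tilde Q_i(s)$. The profile is thus an $\mathcal E$-equilibrium with the promised payoffs, which proves part 1.

For part 2, let $\bar W(s)$ be the closed convex hull of $W_{\mathcal E}(s)$, and let $\sigma$ be an $\mathcal E$-equilibrium. Its continuations after one period are again $\mathcal E$-equilibria. Hence $G^\sigma_h(\sigma(h))\in B(\bar W)(s)$ for every first-period history $h$ at $s$. This set is compact and convex, so averaging over the first signal shows that it contains $v(s,\sigma)$. Thus $\bar W\subseteq B(\bar W)$, and part 1 gives $\bar W=W_{\mathcal E}$. Monotonicity now gives $B(W_{\mathcal E})\subseteq B(B(W_{\mathcal E}))$, so $B(W_{\mathcal E})\subseteq W_{\mathcal E}$ by part 1. □

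It follows that

$$\mathcal Q_{\mathrm{NE}}=\{Q^\sigma:\ \sigma\text{ is subgame perfect}\}.$$

Indeed, such a $Q^\sigma$ lies in $\mathcal Q_{\mathrm{NE}}$ because the sets $W_{\mathrm{NE}}(s)$ are compact and convex. Conversely, given $Q\in\mathcal Q_{\mathrm{NE}}$, play any Nash equilibrium of $Q(s)$ in the first period, and continue after $a$ with the equilibria that define $Q(s,a)$.

We can now state the main theorem.

**Theorem 1** *In any $n$-player stochastic game, under Assumptions 1–2, every exact run satisfies*

$$\operatorname{dist}(Q_t,\mathcal Q_{\mathrm{NE}})\to0\quad\text{almost surely.}$$

*More generally, almost surely on the event that a run follows a refinement $\mathcal E$, the set $\mathcal Q_{\mathcal E}$ is nonempty and $\operatorname{dist}(Q_t,\mathcal Q_{\mathcal E})\to0$.*

**Proof.** Fix a sample path that follows $\mathcal E$ and lies in the event of Lemma 1. Let $\Lambda(s)$ be the set of limit points of the bounded sequence $V_t(s)$, and let $W(s)=\operatorname{conv}\Lambda(s)$. These sets are nonempty and compact, and $\operatorname{dist}(V_t(s),W(s))\to0$.

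When $x_t=x$ we have $\bar U_t=r(x)+\beta p_xV_t$. This approaches the compact convex set $r(x)+\beta\sum_{s'}p(s'|x)W(s')$. The set depends on the sample path, which Lemma 1 permits. Therefore

$$\operatorname{dist}(Q_t,D(W))\to0.\tag{3}$$

Take $w\in\Lambda(s)$. Choose a subsequence along which $V_t(s)\to w$, $Q_{\tau_t(s)}\to Q$ and $\pi_t(s)\to\mu$. Since $\tau_t(s)\to\infty$, (3) gives $Q\in D(W)$. Since $\mathcal E_s$ is closed, $(Q(s),\mu)\in\mathcal E_s$. By continuity $w=Q(s,\mu)$, so $w\in B(W)(s)$.

Taking convex hulls gives $W\subseteq B(W)$. By Lemma 2, $W\subseteq W_{\mathcal E}$. Hence $D(W)\subseteq\mathcal Q_{\mathcal E}$, and (3) completes the proof. □

### 4.4 Convergence to a Single Table

For runs that follow $\mathcal E$, no smaller set can replace $\mathcal Q_{\mathcal E}$. The use of outdated values to prove such a converse goes back to Chazan and Miranker [5] for linear iterations.

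**Theorem 2** *Suppose an $\mathcal E$-equilibrium exists. Fix any initial table, and any rule for choosing $(x_t,\alpha_t)$ that guarantees Assumptions 1–2. Then $\tau_t$ and $\pi_t$ can be chosen so that, almost surely, the run follows $\mathcal E$ and the set of limit points of $(Q_t)$ equals $\mathcal Q_{\mathcal E}$.*

**Proof.** By Lemma 2, $\mathcal Q_{\mathcal E}$ is compact. Put

$$\eta=\frac{1-\beta}{3},\qquad \delta_0=1+\max_{Q\in\mathcal Q_{\mathcal E}}\|Q-Q_0\|,\qquad \delta_m=(\beta+2\eta)^m\delta_0 .$$

Then $\delta_m\to0$. We work in phases. Phase $m$ begins with a finite set $I_m$ of times already reached, such that every table in $\mathcal Q_{\mathcal E}$ is within $\delta_m$ of some $Q_\tau$ with $\tau\in I_m$. We start with $I_0=\{0\}$.

In phase $m$, take a finite $\eta\delta_m$-net of $\mathcal Q_{\mathcal E}$ and treat its members $\hat Q$ one after another. By Lemma 2, for each $x$ we can write $\hat Q(x)=r(x)+\beta p_xw_x$, where each $w_x(s)$ is a finite convex combination

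$$w_x(s)=\sum_i\theta_i\tilde Q_i(s,\mu_i),\qquad \tilde Q_i\in\mathcal Q_{\mathcal E},\quad(\tilde Q_i(s),\mu_i)\in\mathcal E_s .$$

When $x_t=x$, draw for each $s$ an index $i$ with these probabilities. Set $\pi_t(s)=\mu_i$, and choose $\tau_t(s)\in I_m$ with $\|Q_{\tau_t(s)}-\tilde Q_i\|\le\delta_m$. Do this for at least one step, and continue until $\|Q_t-\hat Q\|\le(\beta+\eta)\delta_m$. Put that time in $I_{m+1}$ and pass to the next member of the net.

Each treatment ends almost surely. To see this, apply Lemma 1 with the filtration that contains the past and $(x_t,\alpha_t)$, but not the indices drawn at time $t$. During the treatment, the conditional mean of $U_t$ is within $\beta\delta_m$ of $\hat Q(x_t)$. If the treatment never ended, we would have $\limsup_t\|Q_t-\hat Q\|\le\beta\delta_m$, contrary to the stopping rule.

After the phase, every table in $\mathcal Q_{\mathcal E}$ is within $(\beta+2\eta)\delta_m=\delta_{m+1}$ of a table indexed by $I_{m+1}$, as required. All times in $I_m$ are at least $m$. So the run follows $\mathcal E$, and every table in $\mathcal Q_{\mathcal E}$ is a limit point. By Theorem 1 there are no others. □

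**Corollary 1** *Suppose an $\mathcal E$-equilibrium exists. The following are equivalent.*

1. *The tables converge almost surely in every run that satisfies Assumptions 1–2 and follows $\mathcal E$.*
2. *$\mathcal Q_{\mathcal E}$ consists of one table $Q_*$.*

*In that case the limit is $Q_*$, and it is the Q-function of a stationary Nash equilibrium.*

**Proof.** The equivalence follows from Theorems 1 and 2. Suppose $\mathcal Q_{\mathcal E}=\{Q_*\}$. Since $B(W_{\mathcal E})(s)=W_{\mathcal E}(s)$ is nonempty, there is $\mu_s$ with $(Q_*(s),\mu_s)\in\mathcal E_s$. The vector $w(s)=Q_*(s,\mu_s)$ lies in $W_{\mathcal E}(s)$. So the table $x\mapsto r(x)+\beta p_xw$ lies in $\mathcal Q_{\mathcal E}$ and equals $Q_*$. This is the evaluation equation for the stationary profile $(\mu_s)$, whose Q-function is therefore $Q_*$. The profile is an equilibrium by the one-stage deviation principle. □

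Three remarks relate this criterion to the earlier theorem.

First, it contains the corrected theorem of Hu and Wellman. At a globally optimal equilibrium, player $k$ receives $\max_aG^k(a)$. At a saddle point she receives $\max_{\mu^k}\min_{a^{-k}}G^k(\mu^k,a^{-k})$. Both quantities are 1-Lipschitz in $G$. If each $\mathcal E_s$ is of one of these two kinds, Lemma 2 gives

$$\operatorname{diam}\mathcal Q_{\mathcal E}\le\beta\max_s\operatorname{diam}W_{\mathcal E}(s)\le\beta\operatorname{diam}\mathcal Q_{\mathcal E},$$

so the diameter is zero. The kind may vary with the state, and the run needs to conform to it only in the limit.

Second, the criterion covers games that the earlier theorem does not, under every selection rule. Let $\underline v^k(s)$ be the payoff that player $k$ can guarantee from $s$. Suppose that for some strictly positive weight vector $c$ we have $c\cdot v(s,\sigma)\le c\cdot\underline v(s)$ for all $s$ and $\sigma$. Every equilibrium payoff is at least $\underline v(s)$ and hence equals it. So every exact run converges, whatever stage games it meets.

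The old assumption can even fail at $Q_*$ itself. Consider the one-state game with actions in $\{0,1\}$, rewards $r^1=a^1+2a^2$ and $r^2=a^2-2a^1$, and $\beta<1/4$. Discounted continuation payoffs differ by at most $3\beta/(1-\beta)<1$. Action 1 is therefore strictly dominant after every history, and $\mathcal Q_{\mathrm{NE}}$ is one table. Its stage equilibrium is neither globally optimal nor a saddle point.

Third, the proof of necessity uses outdated tables and vanishing errors. For exact runs alone, we claim only that the criterion is sufficient.

## 5 An Example

One might hope that a good selection rule would make exact runs converge to stationary Nash Q-values, or at least make the signal unnecessary. The following game rules out both. It is related to the turn-taking games of [23] and to Jordan's cycle for fictitious play [12].

### 5.1 The Ring Game

Fix any $\beta\in(0,1)$. Put $L=1/(1-\beta^2)$ and $\kappa=1/(16L)$, and take an even $N\ge8L+2$. There are states $1,\dots,N$ and an absorbing state with zero rewards. Player 1 moves at odd states and player 2 at even states. The mover chooses *stop*, which leads to the absorbing state, or *go*, which leads from $i$ to $i-1$ and from $1$ to $N$. The mover's reward is always zero. The other player's reward is as follows.

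| State | *go* | *stop* |
|---|---|---|
| $1,\dots,N-1$ | $1$ | $-1$ |
| $N$ | $-L$ | $1$ |

Initialize the *stop* entries and the absorbing entry at their rewards. Updates never change them. Write

$$Q(i,go)=r(i,go)+\beta w_i,$$

and let $y_i$ be the mover's coordinate of $w_i$ and $z_i$ the other player's. Start from $y_i=1$ and $z_i=0$.

Call the rates *balanced* if, over every time interval, the total rates received by any two *go* entries differ by at most $\kappa$. This holds, for instance, if all entries are updated in sweeps, with a common rate of at most $\kappa/2$ in each sweep. Balance implies that each single rate at a *go* entry is at most $\kappa$.

### 5.2 Learning in the Ring Game

**Theorem 3** *All stationary Nash equilibria of the ring game have the same Q-function $Q_*$. Consider any exact run from the table above, with balanced rates satisfying Assumptions 1–2 and any selection rule.*

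1. *The tables do not converge, and $\|Q_t-Q_*\|\ge3\beta/8$ for all $t$.*
2. *Some limit point has $Q(2,go)=r(2,go)+\beta w$, where $w$ is not the payoff from state 1 of any Nash equilibrium that ignores the signal, stationary or not.*

**Proof.** An update of $(i,go)$ moves $y_i$ and $z_i$ toward values that we call their targets. Let $i'$ be the next state. The target of $z_i$ is $\beta\max\{y_{i'},0\}$. The target of $y_i$ is the non-mover's payoff in the stage equilibrium at $i'$.

The bounds $|y_i|\le L$ and $0\le z_i\le\beta L$ are preserved. Indeed, since $1+\beta^2L=L$, they put the non-mover's *go* entry in $[1,L]$ at states below $N$, and in $[-L,-1]$ at state $N$. Extend the index of $y$ to all integers by $y_{j+N}=-y_j$. The mover goes when her coordinate is positive and stops when it is negative. So for every integer $j$,

$$\text{the target of }y_j\text{ lies in }[-L,L],\text{ and is at least }1\text{ if }y_{j-1}>0.\tag{4}$$

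*Stationary equilibria.* In the Q-function of a stationary equilibrium, every coordinate equals its target. With $m=\max\{0,y_1,\dots,y_N\}$ we get $m\le1+\beta^2m$. Hence $m\le L$ and $0\le z_i\le\beta L$, so (4) applies. If some $y_j$ were positive, repeated use of (4) would make $y_{j+N}=-y_j$ positive. Thus all $y_i$ and $z_i$ vanish, and $Q_*=r$.

*Part 1.* Let $d_i=\min\{1/2,\,1-e^{-2\kappa i}\}$, so that $d_0=0$ and $d_{N-2}=1/2$. Say that the table is in *position $j$* if

$$y_j>0,\qquad y_{j-i}\ge d_i\ \ (1\le i\le N-2),\qquad y_{j+1}\le-3/8 .$$

The initial table is in position $N$. Suppose the table is in position $j$ at time $t_j$, and let $t_{j+1}$ be the first later time with $y_{j+1}>0$. We claim that from $t_j$ through $t_{j+1}$,

$$y_{j-N+2}\ge3/8\quad\text{and}\quad y_{j-N+3},\dots,y_j>0.\tag{5}$$

We argue by induction on time. While (5) holds, the coordinates $y_{j-N+3},\dots,y_{j+1}$ have targets at least 1. The positive ones stay positive, and $y_{j+1}$ strictly increases whenever it receives a positive rate.

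The predecessor of $y_{j-N+2}$ is $-y_{j+1}$. So $y_{j-N+2}$ stays at least $1/2$ under all updates made while $y_{j+1}<0$. The times at which $y_{j+1}=0$ form an interval, in which $y_{j+1}$ receives no positive rate before the last step. By balance, $y_{j-N+2}$ receives total rate at most $\kappa$ there, and it loses at most $2L\kappa=1/8$. This proves (5).

Assumption 2 now makes $t_{j+1}$ finite. To rise from at most $-3/8$ to above zero, $y_{j+1}$ must receive total rate at least $(3/8)/(2L)=3\kappa$. Every other *go* entry then receives at least $2\kappa$. Hence at time $t_{j+1}$,

$$y_{j-i}\ge1-(1-d_i)e^{-2\kappa}\ge d_{i+1}\qquad(0\le i\le N-3).$$

Also $y_{j+2}=-y_{j-N+2}\le-3/8$. So the table is in position $j+1$.

The table therefore passes through every position $j\ge N$. Each $y_i$ is infinitely often at least $3/8$ and infinitely often at most $-3/8$. By (5), at all times some $|y_i|$ is at least $3/8$. This proves part 1.

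*Part 2.* Take $j\equiv1\pmod{2N}$, so that $y_j=y_1$ and $y_{j+1}=y_2$. Consider the updates of $(2,go)$ in $[t_j,t_{j+1})$ made after that entry has received total rate at least $3\kappa/2$ in this interval. Their rates sum to at least $3\kappa-(3\kappa/2+\kappa)=\kappa/2$. Before each of them, $(1,go)$ has received at least $\kappa/2$, so $y_1\ge c:=1-e^{-\kappa/2}$. It follows that $z_2\ge\beta c^2$ at time $t_{j+1}$.

At that time $y_2$ has just crossed zero. Since the rates tend to zero, some limit point has $w_2=(z,0)$ with $z>0$, where player 1's payoff is listed first.

Suppose $(z,0)$ were the payoff from state 1 of an equilibrium that ignores the signal. Stopping gives player 1 zero, so she must go with probability one. Player 2 then receives 1, and he can keep that total by stopping at state $N$. His equilibrium payoff is thus at least 1, a contradiction. □

## 6 Learned Strategies and Finite-Time Performance

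Theorem 1 concerns values. We now show how the agents obtain strategies from a finite exact run without estimating the transition probabilities. Put $H=1/(1-\beta)$, and assume that rewards lie in $[0,1]$ and initial entries in $[0,H]$. An affine change of units achieves this. All later entries then lie in $[0,H]$.

The *replay profile* $\sigma_T$ keeps a public pointer, initially $T$. In state $s$ with pointer $t\ge0$, the players use $\pi_t(s)$. After they observe the joint action $a$, the next signal draws a new pointer from $\lambda_{t,(s,a)}$. Once the pointer reaches $-1$ it stays there, and the players use fixed arbitrary actions. The agents must share and store the record of the run.

This construction adapts the certified policies of Bai, Jin and Yu [3], which were designed for an optimistic algorithm in finite-horizon zero-sum games. It also resembles the action-replay process of [21].

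Let $e_T$ be the least $e\ge0$ such that, for all $k$, $x$ and strategies $\hat\sigma^k$,

$$\big[Q^{(\hat\sigma^k,\sigma_T^{-k})}(x)\big]^k\le Q_T^k(x)+e\qquad\text{and}\qquad \big[Q^{\sigma_T}(x)\big]^k\ge Q_T^k(x)-e .$$

Then $\|Q_T-Q^{\sigma_T}\|\le e_T$. Since $\pi_T(s)$ is an equilibrium of $Q_T(s)$, a deviating player gets at most $V^k_T(s)+e_T$ from state $s$. By conforming she gets at least $V^k_T(s)-e_T$. So $\sigma_T$ is a $2e_T$-Nash equilibrium.

To bound $e_T$, fix the run, a player $k$, a strategy for her, and an imposed first pair $\hat x_0$. The others follow $\sigma_T$, and expectations now refer to this play. In period $j$, let $t_j$ be the pointer and $\hat x_j=(\hat s_j,\hat a_j)$ the pair played. Let $J\le T$ be the last period with $t_j\ge0$. For $j\le J$ put

$$q_j=Q^k_{t_j}(\hat x_j),\qquad v_j=V^k_{t_j}(\hat s_j),\qquad \zeta_j=\xi^k_{t_j}(\hat x_j),$$

and set all three to zero for $j>J$. Write $\mathbb E_j$ and $\operatorname{Var}_j$ for conditioning on play through the actions of period $j$. Finally, let

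$$M=\mathbb E\sum_j\beta^j|\zeta_j|,\qquad \rho=\mathbb E\,\beta^J .$$

Part 2 of the next lemma extends the total-variance argument of Azar et al. [2] to an arbitrary deviation from the replay profile.

**Lemma 3**

1. *Player $k$'s expected payoff is at most $q_0+M+H\rho$. If she follows $\sigma_T$, it is at least $q_0-M-H\rho$.*
2. *$\mathbb E\sum_j\beta^{j+1}\operatorname{Var}_j(v_{j+1})\le3H^2+2HM$.*

**Proof.** Let $c_j=r^k(\hat x_j)$ for $j<J$, let $c_J=Q_0^k(\hat x_J)$, and let $c_j=0$ for $j>J$. The new pointer and the new state are conditionally independent, so (2) reads

$$q_j=\mathbb E_j[c_j+\beta v_{j+1}]+\zeta_j.\tag{6}$$

Because $\pi_t(s)$ is a Nash equilibrium of $Q_t(s)$,

$$\mathbb E[q_{j+1}\mid\text{history before the actions of period }j+1]\le v_{j+1},\tag{7}$$

with equality if player $k$ conforms. Iterating gives $q_0\ge\mathbb E\sum_j\beta^j(c_j+\zeta_j)$, again with equality if she conforms. The sum $\sum_j\beta^jc_j$ differs from her actual discounted reward by at most $H\beta^J$. This proves part 1.

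For part 2, put $g_j=(H-q_j)^2$ and $\bar v_j=\mathbb E_jv_{j+1}\in[0,H]$. By (6), $q_j\ge\beta\bar v_j-|\zeta_j|\ge\bar v_j-1-|\zeta_j|$. Therefore

$$g_j-(H-\bar v_j)^2=(\bar v_j-q_j)(2H-q_j-\bar v_j)\le2H(1+|\zeta_j|).$$

By (7) and Jensen's inequality, $\mathbb E_j(H-v_{j+1})^2\le\mathbb E_jg_{j+1}$. Hence

$$\operatorname{Var}_j(v_{j+1})=\mathbb E_j(H-v_{j+1})^2-(H-\bar v_j)^2\le\mathbb E_jg_{j+1}-g_j+2H(1+|\zeta_j|).$$

Multiply by $\beta^{j+1}$, take expectations and sum. The terms in $g$ contribute $-\beta g_0+(1-\beta)\sum_{j\ge1}\beta^j\mathbb Eg_j\le H^2$. The others contribute at most $2H^2+2HM$. □

**Theorem 4** *Consider an exact run in any $n$-player stochastic game, with any exploration and any selection rule.*

1. *Under Assumptions 1–2, $e_T\to0$ almost surely.*
2. *Fix $T\ge1$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, and put*

$$\ell=\ln\frac{2n|X|T}{\delta},\qquad \alpha=\frac{\varepsilon^2}{256H^3\ell},\qquad K=\Big\lceil6H\ln\frac{4H}{\varepsilon}\Big\rceil .$$

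*Use the constant rate $\alpha$. With probability at least $1-\delta$ the following holds: if the first $T$ steps can be cut into $K$ intervals, each updating every pair at least $1/\alpha$ times, then $e_T\le\varepsilon$.*

**Proof.** *Part 1.* Let $\phi_t$ be the supremum of $M+H\rho$ over players, strategies and first pairs, when the pointer starts at $t$. The sequence $\phi_t$ is bounded, and $e_t\le\phi_t$ by Lemma 3. Conditioning on the second period gives

$$\phi_t\le\max_x\Big[\|\xi_t(x)\|+H\lambda_{t,x}(-1)+\beta\sum_{u=0}^{t-1}\lambda_{t,x}(u)\phi_u\Big].$$

By Lemma 1, $\limsup\phi_t\le\beta\limsup\phi_t$ almost surely. So $\phi_t\to0$.

*Part 2, bound on $M$.* Put $\eta=\sqrt{\alpha H\ell}=\varepsilon/(16H)$. Let $\nu_u(x)$ be the number of updates of $x$ before time $u$. Fix $x$, $k$ and $m\in\{1,\dots,T\}$. For $u<T$ define

$$Z_u=\mathbf 1\{x_u=x,\ \nu_u(x)<m\}\ \alpha(1-\alpha)^{m-1-\nu_u(x)}\big(V^k_u(s'_u)-p_xV^k_u\big).$$

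These are martingale differences of the learning process, bounded by $\alpha H$. Let $\theta=\eta/(\alpha H)$, so that $|\theta Z_u|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, each of the two variables

$$\exp\Big(\pm\theta\sum_uZ_u-\theta^2\sum_u\mathbb E[Z_u^2|\mathcal F_u]\Big)$$

has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\Big|\sum_uZ_u\Big|\le\theta\sum_u\mathbb E[Z_u^2|\mathcal F_u]+\frac{\ell}{\theta}\qquad\text{for all }x,k,m.$$

If $t\le T$ and $\nu_t(x)=m$, the coefficient in $Z_u$ is $\lambda_{t,x}(u)\le\alpha$ for $u<t$, and it is zero for $u\ge t$. So $\xi^k_t(x)=\beta\sum_uZ_u$. If $\nu_t(x)=0$, then $\xi_t(x)=0$. Since $\ell/\theta=\eta$, we obtain for all $t\le T$, $x$ and $k$

$$|\xi^k_t(x)|\le\frac{\beta\eta}{H}\sum_{u=0}^{t-1}\lambda_{t,x}(u)\operatorname{Var}_{s'\sim p(\cdot|x)}\big(V^k_u(s')\big)+\eta.\tag{8}$$

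Fix a run that satisfies (8), and return to the replay. By the law of total variance, the sum in (8) at $(t_j,\hat x_j)$ is at most $\operatorname{Var}_j(v_{j+1})$. Lemma 3 then gives

$$M\le\frac{\eta}{H}(3H^2+2HM)+\eta H=4\eta H+2\eta M .$$

Since $\eta\le1/16$, we get $M\le8\eta H=\varepsilon/2$.

*Part 2, bound on $\rho$.* Let $0=T_0<\dots<T_K=T$ be the endpoints of the intervals. The *level* of a pointer $t\ge0$ is the largest $i$ with $T_i\le t$, and the level of $-1$ is $-1$. Let $\Delta\ge0$ be the fall in level in one period. From a pointer $t$ of level $i$, after any pair $x$, and for $0\le d\le i$,

$$\Pr(\Delta\ge d+1)=\prod_{T_{i-d}\le u<t}(1-\alpha_u(x))\le e^{-d}.$$

For $d>i$ this probability is zero. Put $b=(1+\beta)/2$ and $\omega=(1-b)/3=1/(6H)\le1/6$. Then

$$\mathbb E_j\,e^{\omega\Delta}\le1+\frac{e^\omega-1}{1-e^{\omega-1}}\le1+3\omega=2-b\le\frac1b .$$

So $b^je^{-\omega\,\mathrm{level}(t_j)}$, stopped at the bounded time $J+1$, is a supermartingale. This gives $\mathbb E\,b^{J+1}\le e^{-\omega K}$. Since $b\ge\max\{\beta,1/2\}$, we have $\rho\le2e^{-\omega K}\le\varepsilon/(2H)$.

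Thus $M+H\rho\le\varepsilon$ for every player, strategy and first pair. By Lemma 3, $e_T\le\varepsilon$. □

When the pairs are updated in turn, the theorem asks for

$$T=\tilde O\Big(\frac{|X|}{(1-\beta)^4\varepsilon^2}\Big)$$

steps. For one player, $\|Q_T-Q_*\|\le e_T$, where $Q_*$ is the optimal Q-function, so we recover the order found by Li et al. [14]. General-sum interaction therefore costs this algorithm no more updates per entry than a single agent needs in the worst case, up to logarithmic factors. The bound counts samples, and each step still requires solving a stage game.

## 7 Summary

Nash Q-learning needs no restriction on its stage games in order to learn equilibrium values. Under the two usual assumptions, its tables approach the Q-functions of subgame-perfect equilibria with a public signal in every finite discounted stochastic game. With outdated tables and vanishing errors allowed, convergence to a single table is guaranteed exactly when the refinement in use admits one equilibrium table, and that table belongs to a stationary Nash equilibrium. The ring game shows that in general no selection rule restores stationarity or removes the signal. Even when the tables cycle forever, replaying the run gives approximate Nash equilibria, with a sample bound of the single-agent order.

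## References

[1] Dilip Abreu, David Pearce, and Ennio Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58:1041–1063, 1990.

[2] Mohammad Gheshlaghi Azar, Rémi Munos, and Hilbert J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

[3] Yu Bai, Chi Jin, and Tiancheng Yu. Near-optimal reinforcement learning with self-play. In *Advances in Neural Information Processing Systems*, 2020. arXiv:2006.12007.

[4] Michael Bowling. Convergence problems of general-sum multiagent reinforcement learning. In *International Conference on Machine Learning*, 2000.

[5] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2:199–222, 1969.

[6] Nan Chen, Yumin Xu, Ruixun Zhang, and Mingyue Zhong. BATTLE: Belief-augmented two-timescale learning algorithm for general-sum stochastic games and its application in algorithmic collusion. arXiv:2612.07868, 2026.

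[7] A. M. Fink. Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I*, 28:89–93, 1964.

[8] Drew Fudenberg and Jean Tirole. *Game Theory*. MIT Press, 1991.

[9] Junling Hu and Michael P. Wellman. Multiagent reinforcement learning in stochastic games. Manuscript, University of Michigan.

[10] Junling Hu and Michael P. Wellman. Nash Q-learning for general-sum stochastic games. *Journal of Machine Learning Research*, 4:1039–1069, 2003.

[11] Chi Jin, Qinghua Liu, Yuanhao Wang, and Tiancheng Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.

[12] James S. Jordan. Three problems in learning mixed-strategy Nash equilibria. *Games and Economic Behavior*, 5:368–386, 1993.

[13] Michael Kearns, Yishay Mansour, and Satinder Singh. Fast planning in stochastic games. In *Uncertainty in Artificial Intelligence*, 2000.

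[14] Gen Li, Changxiao Cai, Yuxin Chen, Yuting Wei, and Yuejie Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72, 2024. arXiv:2102.06548.

[15] Michael L. Littman. Friend-or-foe Q-learning in general-sum games. In *International Conference on Machine Learning*, 2001.

[16] Qinghua Liu, Tiancheng Yu, Yu Bai, and Chi Jin. A sharp analysis of model-based reinforcement learning with self-play. In *International Conference on Machine Learning*, 2021.

[17] Liam Mac Dermed and Charles L. Isbell. Solving stochastic games. In *Advances in Neural Information Processing Systems*, 2009.

[18] H. L. Prasad, L. A. Prashanth, and Shalabh Bhatnagar. Two-timescale algorithms for learning Nash equilibria in general-sum stochastic games. In *Autonomous Agents and Multiagent Systems*, 2015.

[19] Csaba Szepesvári and Michael L. Littman. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, 11, 1999.

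[20] John N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

[21] Christopher J. C. H. Watkins and Peter Dayan. Q-learning. *Machine Learning*, 8:279–292, 1992.

[22] Ashkan Zehfroosh and Herbert G. Tanner. PAC reinforcement learning algorithm for general-sum Markov games. arXiv:2009.02605, 2020.

[23] Martin Zinkevich, Amy Greenwald, and Michael L. Littman. Cyclic equilibria in Markov games. In *Advances in Neural Information Processing Systems*, 2005.
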